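# Minimax Dynamic Regret in Continuous Online Learning, With and Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous online learning (COL) models online problems whose losses respond continuously to the learner's decisions. Lee, Cheng, Goldberg and Boots showed that sublinear dynamic regret in COL is equivalent to solving an equilibrium problem, and bounded this regret when the curvature $\alpha$ of the losses exceeds their sensitivity $\beta$. We show that the equivalence does not preserve rates, even without noise. At $\alpha=\beta$, every deterministic learner with exact gradients can be forced to suffer regret $\Omega(N^{1/5})$ in $N$ rounds, on problems where a single decision with per-round regret $\tilde O(1/N)$ can be found. This bound is tight for potential problems. For general problems with stochastic gradients, we determine the dimension-free minimax regret up to universal constants for every ratio $\beta/\alpha$, without assuming smooth losses. We conclude with consequences for online imitation learning.

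## 1 Introduction

Regret analysis is a common way to study iterative algorithms. Many such algorithms do not face an adversary: their losses change because their own decisions change the data. Lee et al. [1, 2] introduced COL to describe this situation. They proved that sublinear dynamic regret is equivalent to solving an equilibrium problem, and they reduced dynamic regret to static regret and convergence to an equilibrium. For $(\alpha,\beta)$-regular problems with $\alpha>\beta$, this gives regret $O(\sqrt N)$ under stochastic feedback, with a factor that diverges as $\beta\to\alpha$.

The same structure has since been studied as performative prediction [3]. For fixed $\alpha>\beta$, stochastic gradient methods converge at rate $O(1/n)$ in squared distance [4, 5], which leads to logarithmic regret, again with diverging constants. Farina and Perdomo [6] find an approximate equilibrium from finitely many samples at $\alpha=\beta$. Just above this threshold, limited accuracy remains attainable [7], while higher accuracy is PPAD-hard and needs exponentially many queries [8]. Near-optimal sample complexities are also known for smooth monotone equations [9, 10]. The guarantees at the threshold concern one final output, whereas dynamic regret charges for every decision tried along the way.

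This paper determines the size of that charge. Our first result is a polynomial lower bound for *exact* gradient feedback, with a matching algorithm for potential problems. Its proof shows that a nonsmooth loss can hide information as effectively as noise. Our second result is the minimax regret under stochastic feedback below, at and above the threshold, with no logarithmic gap. Its upper bound comes from extending the reduction in [1] to a moving sequence of approximate equilibria.

We then return to online imitation learning (IL) [11]. The proofs of the theorems are in the appendices.

## 2 Continuous Online Learning

In round $n$ the learner plays $x_n$ in a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. The loss is $l_n=f_{x_n}$ for an unknown bifunction $f$, where each $f_x(\cdot)$ is continuously differentiable. Write
$$F(x)=\nabla f_x(x),\qquad \rho(x)=f_x(x)-\min_{z\in\mathcal X}f_x(z),\qquad \mathrm{Regret}^d_N=\sum_{n=1}^N\rho(x_n),$$
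where $\nabla$ acts on the argument in parentheses. Norms are Euclidean unless stated otherwise.

**Definition 1.** The problem is *$(\alpha,\beta)$-regular* [1] if every $f_x(\cdot)$ is $\alpha$-strongly convex and every map $x\mapsto\nabla f_x(z)$ is $\beta$-Lipschitz. It is a *potential* problem if also $F=\nabla h$ for some function $h$.

Regularity makes $F$ continuous and gives [1, Proposition 1]
$$\langle F(x)-F(y),x-y\rangle\ge(\alpha-\beta)\|x-y\|^2.\tag{1}$$
We assume $\|F\|\le G$, but no Lipschitz bound on $\nabla f_x(\cdot)$. After playing $x_n$, the learner observes a vector $g_n$. The feedback is *exact* if $g_n=F(x_n)$. It is *stochastic* if, given the past and $x_n$, it has mean $F(x_n)$ and second moment at most $G^2$.

The learner knows $\mathcal X,\alpha,\beta,G,D,N$. Throughout, $\alpha>0$ and $G\ge\alpha D/2$. The latter is automatic when $D$ is the diameter and $G$ bounds the gradient of a loss on all of $\mathcal X$. Our rates depend on
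$$\nu=\frac{N\alpha^2D^2}{G^2},\qquad \delta=1-\frac\beta\alpha .$$
The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 3 Separation and Hardness in Continuous Online Learning

Theorem 1 of [1] equates sublinear dynamic regret with finding an equilibrium. We first show that the two tasks have different rates.

**Theorem 1 (exact feedback).** *Consider $(\alpha,\alpha)$-regular potential problems with $\nu\ge1$.*

1. *For every deterministic learner with exact feedback, there is such a problem on a ball of dimension $O(N)$ with $\mathrm{Regret}^d_N\ge c\,\frac{G^2}{\alpha}\nu^{1/5}$.*
2. *There is a deterministic learner with $\mathbb E\,\mathrm{Regret}^d_N\le C\,\frac{G^2}{\alpha}\nu^{1/5}$ on every such problem, under exact or stochastic feedback.*

The protocol of [1] allows the opponent to define $f$ as it is queried. Against that opponent, part 1 also holds for every realization of a randomized learner.

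On the same problems, $N$ rounds suffice to output one point with $\mathbb E\rho=\tilde O(G^2/(\alpha N))$; see [12] and the end of Appendix A.3. If every decision could be that good, the regret would be polylogarithmic. Theorem 1 says that a learner who finds such points quickly must play much worse ones. It also says that, for deterministic learners on potential problems, removing the noise improves the worst-case regret by at most a constant factor.

For general bifunctions and stochastic feedback, we obtain the rate for all $\beta$. Let $\mathcal R_N$ be the best worst-case expected dynamic regret of a randomized learner on $(\alpha,\beta)$-regular problems, maximized over $d$ and $\mathcal X$.

**Theorem 2 (stochastic feedback).** *For all $\beta\ge0$ and $N\ge1$,*
$$\mathcal R_N\asymp\frac{G^2}{\alpha}\,\Psi+N\min\Big\{\frac{(\beta-\alpha)_+^2D^2}{\beta},\,GD\Big\},\qquad
\Psi=\begin{cases}\sqrt\nu,&\nu\le1,\\ \nu^{1/3},&\nu>1,\ \nu\delta^3\le1,\\ \delta^{-1}\log(e\nu\delta^3),&\nu\delta^3>1,\end{cases}$$
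*where the second term is zero for $\beta\le\alpha$. The first term is necessary even if $\|g_n\|\le G$ almost surely and $d$ is polynomial in $N$. The second is necessary even if $l_n$ is revealed in full and $d=O(\log 2N)$.*

Thus the regret passes from logarithmic to linear through a window $|\delta|\le\nu^{-1/3}$, in which it has order $N^{1/3}$. For every fixed $\beta>\alpha$, no bound $\mathrm{poly}(d)\,N^{1-\epsilon}$ with $\epsilon>0$ is possible, whatever the learner's computational power. This last consequence is a regret form of known query lower bounds [8, 13, 14]. We prove it directly to get the sharp dependence on $\beta-\alpha$.

The lower bounds at the threshold hide a chain of $K$ directions. Learning each direction costs about $G^2/\alpha$ in regret, because a decision reveals more about it only by having a larger gap $\rho$. A learner who does not finish the chain pays in every round. The chains are adapted from Nesterov [15] and Park and Ryu [16], and slowing a chain with noise is an idea of Arjevani et al. [17]. Theorem 1 has no noise available. We instead replace a smooth function by a maximum of its tangent planes, each tilted in a fresh direction, within a resisting oracle in the style of [18].

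## 4 Reduction by Approximate Equilibria

The reduction in [1] compares the learner with an exact equilibrium, which may be far away. We allow the comparator to move and to be approximate. Call $y\in\mathcal X$ a *$v$-equilibrium* if
$$\langle F(y)-v,z-y\rangle\ge0\qquad\text{for all }z\in\mathcal X.$$

**Theorem 3.** *Let $f$ be $(\alpha,\beta)$-regular in any norm. Let $y_n$ be a $v_n$-equilibrium and $\Delta_n=\|x_n-y_n\|$. Then*
$$\sqrt{\mathrm{Regret}^d_N}\le\sqrt{A_N}+\Big(\frac2\alpha\sum_{n=1}^N\|v_n\|_*^2\Big)^{1/2},$$
*where*
$$A_N=\sum_{n=1}^N\Big[l_n(x_n)-l_n(y_n)-\langle v_n,x_n-y_n\rangle+\min\Big\{\beta D\Delta_n,\frac{\beta^2\Delta_n^2}{2\alpha}\Big\}\Big]\ge0.$$
*Moreover, with $\kappa=(\alpha^2-\beta^2)/(2\alpha)$,*
$$A_N\le\sum_{n=1}^N\big[\langle F(x_n)-v_n,x_n-y_n\rangle-\kappa\Delta_n^2\big].\tag{2}$$

Taking $v_n=0$ and a fixed equilibrium $y_n=x^\star$ recovers [1, Theorem 2]. For $\beta\le\alpha$, inequality (2) then bounds dynamic regret by the linearized static regret, without the diverging factor in [1, Corollary 1].

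To use a moving comparator, we add a Halpern anchor [19] to online gradient descent. Translate so that $x_1=0$, and set
$$\mu=\alpha-\beta,\qquad \lambda_n=2\Big(\frac{\alpha G^2}{D^2(n+1)}\Big)^{1/3}.$$
The update is
$$x_{n+1}=P_{\mathcal X}(\theta_nx_n-\eta_ng_n),\qquad
(\theta_n,\eta_n)=\begin{cases}\big(\frac n{n+1},\frac1{(n+1)\lambda_n}\big),&\lambda_n\ge\mu,\\[2pt] \big(1,\frac1{(n+1)\mu}\big),&\lambda_n<\mu.\end{cases}\tag{3}$$

**Proposition 1.** *Suppose $\beta\le2\alpha$ and $\beta-\alpha\le\lambda_N/3$. Under stochastic feedback, (3) has expected dynamic regret at most $C\frac{G^2}{\alpha}\nu^{1/3}$ if $\nu\delta^3\le1$, and at most $C\frac{G^2}{\alpha\delta}\log(e\nu\delta^3)$ otherwise.*

The update does not use $N$, and the hypotheses always hold when $\beta\le\alpha$. In the proof, $y_n$ is a noiseless implicit version of (3). Comparison with a noiseless anchored orbit also appears in [20], for smooth minimization.

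## 5 Application to Online Imitation Learning

In online IL, the decision is a policy $\pi$ and $f_\pi(\pi')=\mathbb E_{s\sim d^\pi}[c(s,\pi';\pi^\star)]$. Here $d^\pi$ is the average state distribution, and $c(\cdot)$ measures disagreement with the expert $\pi^\star$. Rollouts provide stochastic feedback. Proposition 1 therefore replaces the $O(\sqrt N)$ guarantee of [1], which needs $\alpha>\beta$, by $O(N^{1/3})$ uniformly over $\beta\le\alpha$, and by a sharp logarithmic bound away from the threshold. No IL algorithm improves on this in general.

**Proposition 2.** *For $\beta\le\alpha$, the lower bound of Theorem 2 holds for online IL with horizon two and squared loss, even if the learner sees each sampled loss in full.*

Indeed, the instances in Appendices B.1 and B.2 have $f_x(z)=\frac\alpha2\|z-T(x)\|^2$ and feedback $\alpha(x-\widehat T)$, where $\mathbb E\widehat T=T(x)$. Let the policy $\pi\in\mathcal X$ always play the action $\pi$. From a cost-free initial state, action $x$ leads to the state $\widehat T$. The expert plays $s$ in state $s$, and the cost there is $\alpha\|\pi-s\|^2$. The resulting bifunction differs from $f_x$ by a term depending only on $x$, and a rollout reveals exactly $\widehat T$.

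## 6 Conclusion

Dynamic regret in COL is polynomially harder than finding an equilibrium, and noise is not the only cause. We found its minimax rate for stochastic feedback, and its rate for deterministic learners on potential problems at the threshold under either kind of feedback.

Several questions remain open. For exact feedback on non-potential problems with $\alpha=\beta$, our results only place the deterministic exponent in $[1/5,1/3]$. We have not extended the lower bound of Theorem 1 to randomized learners facing a bifunction fixed in advance. The sharp rates in a fixed dimension are also not determined here.

## Appendix A: Proof of Theorem 1

Symbols introduced in a subsection are local to it. In all lower bounds, $\mathcal X$ is the centered ball of radius $R=D/16$, so that $\alpha R\le G/8$.

### A.1 A propagation lemma

**Lemma 1.** *Let $I_{n,i}\ge0$ for $1\le i\le K$, with $I_{1,i}=0$. Put $J_{n,i}=\min\{I_{n,i},1\}$ and $J_{n,0}=1$. Suppose $c_n\ge0$ and*
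$$I_{n+1,i}\le I_{n,i}+c_nJ_{n,i-1}\qquad\text{whenever }I_{n,i}<1.$$
*Then $I_{n,K}\ge1$ implies $\sum_{j<n}c_j\ge K/3$.*

*Proof.* In all cases $J_{n+1,i}\le J_{n,i}+c_nJ_{n,i-1}$. Hence $\Phi_n=\sum_{i=0}^K2^iJ_{n,i}$ satisfies $\Phi_1=1$ and $\Phi_{n+1}\le e^{2c_n}\Phi_n$. If $I_{n,K}\ge1$, then $\Phi_n\ge2^K$. ∎

### A.2 The lower bound

Let $K=\lceil\nu^{1/5}\rceil$. Take a space with orthonormal basis $v_1,\dots,v_K,u_1,\dots,u_N,e_1,\dots,e_N$, and let $V$ be the matrix with columns $v_i$. The dimension is $O(N)$ because $\nu\le4N$.

**A smooth chain.** Define the symmetric tridiagonal matrix $A$ by $z^\top Az=\sum_{i<K}(z_i-z_{i+1})^2+z_K^2$. Put $M=I-A/4$, so $0\preceq M\preceq I$. With $a=R/(8K^{3/2})$ and $z=V^\top x$, let
$$\varphi(x)=\alpha\big(\|x\|^2-z^\top Mz-2az_1\big),\qquad t(x)=Mz+(a,0,\dots,0)^\top,\qquad T(x)=Vt(x).$$
Then $\varphi$ is convex and $2\alpha$-smooth, with $\nabla\varphi(x)=2\alpha(x-T(x))$. Its minimizer $x^\star=4a\sum_i(K+1-i)v_i$ has norm at most $R/2$.

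For $x\in\mathcal X$, put $x^+=P_{\mathcal X}T(x)$, $r=\|x-T(x)\|$ and $r'=\|x-x^+\|$. We claim that $r\le9r'$. Only the case $T(x)=(1+\theta)x^+$ with $\theta>0$ and $\|x^+\|=R$ needs proof. There $r\le r'+\theta R$ and $\theta R\le a\le R$, which suffices if $r'>R/4$. If $r'\le R/4$, then $\langle x-T(x),x-x^\star\rangle\ge0$ gives
$$\theta R^2/4\le\theta\langle x^+,x-x^\star\rangle\le\langle x-x^+,x-x^\star\rangle\le2Rr',$$
and the claim follows. Since $x^+$ is a projected gradient step, $\varphi(x)-\varphi(x^+)\ge\alpha r'^2$. Therefore
$$\varphi(x)-\varphi(x^+)-\tfrac\alpha2\|x-x^+\|^2\ge\alpha r^2/162.\tag{4}$$

**The opponent.** Fix $\tau>0$. Let $\omega$ vanish on $(-\infty,0]$ and have derivative $\min\{s/\tau,1\}$ at $s\ge0$. The function $(b,b')\mapsto b+\omega(b'-b)$ is convex, $C^1$ and nondecreasing in both arguments. It lies between $\max\{b,b'-\tau/2\}$ and $\max\{b,b'\}$. Given $x_n$, define
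$$\ell_n(x)=\varphi(x_n)+\langle\nabla\varphi(x_n),x-x_n\rangle+\tfrac G2\langle u_n,x\rangle-n\tau,$$
$$h_1=\ell_1,\qquad h_n=h_{n-1}+\omega(\ell_n-h_{n-1}),$$
and answer $g_n=\nabla h_n(x_n)$. Each $h_n$ is convex and $C^1$. Its gradient is a convex combination of the slopes of $\ell_1,\dots,\ell_n$, which have norm at most $3\alpha R+G/2\le G$.

We may assume that
$$x_n\in\operatorname{span}\{g_1,\dots,g_{n-1},e_1,\dots,e_n\}.$$
To arrange this, the opponent maintains a linear isometry from the span of the learner's past decisions and observations into our space. If a new decision leaves the domain, its new unit direction is sent to $e_n$, which is orthogonal to the current range. If an answer leaves the range, its new direction is matched with any unit vector orthogonal to the domain. After round $N$, the isometry is extended to an orthogonal map, which preserves $\mathcal X$.

The slope of $\ell_j$ is $2\alpha x_j+q_j$, where $q_j=\frac G2u_j-2\alpha T(x_j)$. By induction,
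$$x_n\in\operatorname{span}\{q_1,\dots,q_{n-1},e_1,\dots,e_n\}.\tag{5}$$
In particular, $x_n\perp u_k$ for $k\ge n$. For $k>n$, it follows that
$$\ell_k(x_n)\le\varphi(x_n)-k\tau<\varphi(x_n)-(n+\tfrac12)\tau\le h_n(x_n).$$
So $h=h_N$ agrees with $h_n$ near $x_n$. All answers are therefore exact for
$$f_x(y)=h(y)+\tfrac\alpha2\|y-x\|^2,$$
which is $(\alpha,\alpha)$-regular with $F=\nabla h$.

On the range of $V$, which contains $x_n^+$, we have $h\le\max_k\ell_k\le\varphi$. Also $h(x_n)\ge\varphi(x_n)-(N+1)\tau$. With $r_n=\|x_n-T(x_n)\|$, inequality (4) gives
$$\rho(x_n)\ge\alpha r_n^2/162-(N+1)\tau.\tag{6}$$

**Progress costs regret.** A subscript $\ge i$ denotes the coordinates $i,\dots,K$. Set
$$I_{n,i}=\frac{16\alpha^2}{G^2}\sum_{j<n}\|t(x_j)_{\ge i}\|^2.$$
Let $b_j$ be the coefficient of $q_j$ in (5). The $u_j$-coordinate of $x_n-T(x_n)$ is $Gb_j/2$, so $\|b\|\le2r_n/G$. Since $z=V^\top x_n=-2\alpha\sum_jb_jt(x_j)$, Cauchy–Schwarz gives
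$$\|z_{\ge i}\|\le\sqrt{I_{n,i}}\;r_n.$$
If $I_{n,i}<1$, then $\|t(x_n)_{\ge i}\|\le\|z_{\ge i}\|+r_n\le2r_n$. For $i\ge2$, tridiagonality also gives $\|t(x_n)_{\ge i}\|\le\|z_{\ge i-1}\|\le\sqrt{I_{n,i-1}}\,r_n$. Thus Lemma 1 applies with $c_n=64\alpha^2r_n^2/G^2$.

If $I_{n,K}\ge1$ for some $n\le N$, we get $\sum_nr_n^2\ge KG^2/(192\alpha^2)$. Otherwise $|z_K|\le r_n$ in every round. The coordinates of $z-t(x_n)$ sum to $z_K/4-a$, so $a\le2\sqrt K\,r_n$, that is, $r_n\ge R/(16K^2)$. For sufficiently small $\tau$, (6) now yields
$$\mathrm{Regret}^d_N\ge c\,\frac{G^2}\alpha\min\{K,\nu/K^4\}\ge c\,\frac{G^2}{\alpha}\nu^{1/5}.\qquad∎$$

### A.3 The upper bound

The algorithm combines accelerated proximal steps [21] with increasing regularization [12, 22]. The additional task is to bound the gap at every inner iterate. By (1), $h$ is convex. For a convex function $H$, write $H_\sigma(x)=\min_{y\in\mathcal X}\{H(y)+\frac\sigma2\|x-y\|^2\}$.

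**From the gap to an envelope.** Fix $x,z\in\mathcal X$, and let $w=x-z$ and $y_t=x-tw$. For $0\le s\le t\le1$, regularity gives
$$\langle\nabla f_x(y_t),w\rangle\le\langle\nabla f_{y_s}(y_t),w\rangle+\alpha s\|w\|^2\le\langle F(y_s),w\rangle-\alpha(t-2s)\|w\|^2.$$
Take $s=t/4$ and integrate over $t$. With $y=y_{1/4}$, this gives
$$f_x(x)-f_x(z)\le4\big[h(x)-h(y)-\alpha\|x-y\|^2\big].$$

Now let $o\in\mathcal X$ and $0<\sigma\le\alpha/2$, and define
$$H=h+\tfrac\sigma2\|\cdot-o\|^2,\qquad p=\arg\min_{\mathcal X}H,\qquad \Gamma=\sigma\|o-p\|,\qquad e=H-H_\alpha.$$
By Young's inequality, the bracket above is at most $e(x)+\sigma^2\|x-o\|^2/\alpha$. Testing $H_\alpha(x)$ at $x+\frac\sigma{2\alpha}(p-x)$ gives $e(x)\ge\sigma^2\|x-p\|^2/(8\alpha)$. Hence
$$\rho(x)\le68\,e(x)+8\Gamma^2/\alpha.\tag{7}$$

**Inner loop.** Given a center $b\in\mathcal X$ and a length $m$, play $w_1=b,w_2,\dots,w_m$, where
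$$w_{j+1}=P_{\mathcal X}\Big(w_j-\frac{g_j+\sigma(w_j-o)+\alpha(w_j-b)}{\alpha m}\Big).$$
The numerator has second moment at most $16G^2$. Let $y$ and $\bar H$ be the averages of $w_j$ and $H(w_j)$ over $j\le m$, and put
$$v=\alpha(2b-y-w_{m+1}),\qquad Q=\frac\alpha m\sum_{j\le m}\|w_j-b\|^2+\frac\alpha2\|w_{m+1}-b\|^2.$$
Then $\|v\|^2\le3\alpha Q$ and $\alpha\|y-b\|^2\le Q$. Expand $\|w_{j+1}-u\|^2$, sum over $j$, and use convexity of $H$. Conditionally on the start of the loop, this gives
$$H(u)\ge\mathbb E\big[\bar H+Q+\langle v,u-b\rangle\big]-\frac{8G^2}{\alpha m}\qquad\text{for all }u\in\mathcal X.\tag{8}$$
The right side is affine in $u$ with slope $\bar v=\mathbb Ev$. Subtracting $\|\bar v\|^2/(2\alpha)$ from it therefore gives a minorant of $H_\alpha$. Evaluating this minorant at the $w_j$, we obtain
$$\mathbb E\,\frac1m\sum_{j\le m}e(w_j)\le\frac{8G^2}{\alpha m}-\mathbb EQ+\langle\bar v,b-\mathbb Ey\rangle+\frac{\|\bar v\|^2}{2\alpha}\le\frac{8G^2}{\alpha m}+3\,\mathbb EQ.\tag{9}$$

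**One stage.** Fix positive integers $K,M$. Let $a_k=k/(6\alpha)$, $B_k=k(k+1)/(12\alpha)$ and $y_0=z_0=o$. For $k=1,\dots,K$, run the inner loop with
$$b_k=(B_{k-1}y_{k-1}+a_kz_{k-1})/B_k,\qquad m_k=Mk(k+1).$$
Call its outputs $y_k,v_k,Q_k$, and set $z_k=P_{\mathcal X}(z_{k-1}-a_kv_k)$.

Apply (8) at $u=(B_{k-1}y_{k-1}+a_kp)/B_k$ and multiply by $B_k$. We have $H(y_k)\le\bar H$ and, since $3\alpha a_k^2\le B_k$,
$$a_k\langle v_k,z_{k-1}-p\rangle\le\tfrac12\|z_{k-1}-p\|^2-\tfrac12\|z_k-p\|^2+\tfrac12B_kQ_k.$$
Summing over $k$ gives, conditionally on $o$,
$$B_K\,\mathbb E[H(y_K)-H(p)]+\frac12\sum_kB_k\,\mathbb EQ_k\le\frac{\Gamma^2}{2\sigma^2}+\frac{KG^2}{\alpha^2M}.\tag{10}$$
The stage lasts at most $2MK^3$ rounds, and $m_k=12\alpha MB_k$. By (7), (9) and (10), its conditional expected regret is at most
$$C\big(KG^2/\alpha+\alpha M\Gamma^2/\sigma^2+MK^3\Gamma^2/\alpha\big).\tag{11}$$

**All stages.** Let $S=\lceil\frac15\log_2\nu\rceil$. For $s=0,\dots,S$, run a stage with
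$$\sigma_s=\tfrac\alpha2\,4^{s-S},\qquad K_s=\lceil2^{S-3s/4}\rceil,\qquad M_s=\Big\lceil\frac{\sigma_s^2K_sG^2}{\alpha^2\varepsilon^2}\Big\rceil,\qquad\text{where }\varepsilon=\sigma_0D.$$
The first point $o_0$ is arbitrary, and $o_{s+1}$ is the output $y_{K_s}$ of stage $s$. Play $o_{S+1}$ in all remaining rounds. If round $N$ comes earlier, stopping only lowers the regret, since $\rho\ge0$. The number inside the last ceiling is at least $1/4$, so rounding changes it by at most a constant factor.

Let $\gamma_s^2=\mathbb E\Gamma_s^2$. Since $\alpha/(\sigma_sK_s^2)\le2\cdot2^{-s/2}$, strong convexity and (10) give, for the function $H$ of stage $s$,
$$\tfrac12\sigma_s^2\,\mathbb E\|o_{s+1}-p_s\|^2\le\sigma_s\,\mathbb E[H(o_{s+1})-H(p_s)]\le C2^{-s/2}(\gamma_s^2+\varepsilon^2).\tag{12}$$
We use two standard facts about the Moreau envelope. The gradient $\nabla h_\sigma$ is $\sigma$-Lipschitz. Its norm at a point is at most that of any subgradient there of $h$ plus the indicator of $\mathcal X$. Now $\Gamma_s=\|\nabla h_{\sigma_s}(o_s)\|$, and $\sigma_s(o_s-p_s)$ is such a subgradient at $p_s$. Thus
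$$\Gamma_{s+1}\le\Gamma_s+4\sigma_s\|o_{s+1}-p_s\|.$$
With (12), this gives $\gamma_{s+1}+\varepsilon\le(1+C2^{-s/4})(\gamma_s+\varepsilon)$. As $\gamma_0\le\varepsilon$, we have $\gamma_s\le C\varepsilon$ for every $s$.

We also have $\sum_sK_s\le C2^S$ and $M_sK_s^3\le C2^sG^2/\varepsilon^2$. By (11), all stages together cost at most $C2^SG^2/\alpha$. Since $e\le H-H(p)$, (7) and (12) at $s=S$ give $\mathbb E\rho(o_{S+1})\le C\varepsilon^2/\alpha$. The total expected regret is therefore at most
$$C\frac{G^2}\alpha\big(2^S+\nu2^{-4S}\big)\le C\frac{G^2}{\alpha}\nu^{1/5}.\qquad∎$$

For the single-output claim in Section 3, take any $S$ and use $K_s=(S+1)2^{S-s}$ instead. The factor $2^{-s/2}$ in (12) becomes $(S+1)^{-2}$, so again $\gamma_s\le C\varepsilon$. The output has expected gap at most $C\varepsilon^2/\alpha$ after at most $C(S+1)^5G^2/\varepsilon^2$ rounds.

## Appendix B: Lower Bounds in Theorem 2

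It suffices to bound $\mathcal R_N$ from below by each term separately. For the first term, the case $\delta<0$ follows from $\delta=0$, because the problem class grows with $\beta$. In each construction we draw a random instance; a bound on its average regret then holds for some fixed instance.

### B.1 The case $\nu>1$ and $0\le\delta\le1/2$

**Instance.** Let $q=1-\delta$ and fix an integer $K\ge1$. Write $x=(x^1,\dots,x^K)$ with blocks in $\mathbb R^m$. Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Set
$$H=\sum_{j=0}^{K-1}q^{2j},\qquad a_i=\frac{Rq^{i-1}}{\sqrt H},\qquad \varepsilon=\frac{Rq^{K-1}}{3H},\qquad \tau=\frac\varepsilon{2\sqrt K},$$
$$t_1=a_1,\qquad t_{i+1}=q\min\{a_i,(\langle u_i,x^i\rangle-\tau)_+\},\qquad T(x)=(t_iu_i)_{i\le K}.$$
The map $T$ is $q$-Lipschitz with values in $\mathcal X$. So $f_x(z)=\frac\alpha2\|z-T(x)\|^2$ is $(\alpha,\beta)$-regular, and $\rho(x)=\frac\alpha2\|x-T(x)\|^2$.

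**Feedback.** Let $L=G/\alpha$, $w_0=0$, $w_i=\|x^i-t_iu_i\|+\tau$ and $w=(\sum_iw_i^2)^{1/2}$. Obtain $s_i$ by rounding
$$t_i+\frac L4\cdot\frac{w_i+w_{i-1}}w$$
up to a multiple of $L/(8\sqrt K)$. Then $(\sum_is_i^2)^{1/2}\le3L/4$.

Put $b_i=t_i/s_i\in[0,1]$. Round it randomly and without bias to an adjacent multiple $\hat b_i$ of $1/Q$, for an integer $Q$ chosen below. Form $\zeta_i$ by flipping each coordinate of $u_i$ independently with probability $(1-\hat b_i)/2$. Return $g=\alpha(x-\widehat T)$, where $\widehat T=(s_i\zeta_i)_i$. This feedback is unbiased, and $\|g\|\le G$.

**What the learner can know.** Let $I_{n,i}=8\sum_{k<n}b_i(x_k)^2$. We claim that, for large $m$, with probability at least $1/2$,
$$\langle u_i,x_n^i\rangle\le\tfrac12\sqrt{I_{n,i}}\,\|x_n^i\|+\tau\qquad\text{for all }n\le N,\ i\le K.\tag{13}$$
Take $\xi=\tau/(3R)$ and $Q=\lceil\sqrt{2N}/\xi\rceil$. Call $(s_i,\hat b_i)_i$ the label of a round. There are at most $(6\sqrt K(Q+1))^{KN}$ label sequences. Generate the flips from uniform random variables drawn in advance. For each fixed label sequence, consider the run in which those labels are used regardless of the decisions. The actual run is one of these runs.

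In a fixed run, condition on the learner's random seed and on the sign vectors observed before round $n$. This fixes $x_n$ and leaves the coordinates of $u_i$ independent. Let $\bar u$ be the conditional mean of $u_i$.

Observing a uniform sign with bias $\hat b$ gives mutual information at most $\hat b^2$, and information is subadditive over conditionally independent observations. By Pinsker's inequality, $\|\bar u\|^2$ is thus an average of $m$ independent $[0,1]$-valued variables with mean at most $2\sum_{k<n}\hat b_{k,i}^2$. Two applications of Hoeffding's inequality show that
$$\|\bar u\|^2\le2\sum_{k<n}\hat b_{k,i}^2+\xi^2,\qquad \langle u_i-\bar u,x_n^i\rangle\le\xi R,$$
except with probability $2e^{-m\xi^4/2}$. A union bound over runs, rounds and blocks succeeds for some $m$ polynomial in $N,K,1/\xi$. In the actual run $\hat b\le b+1/Q$, so $\|\bar u\|\le\frac12\sqrt{I_{n,i}}+2\xi$. This proves (13).

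**Regret on this event.** Suppose $I_{n,i}<1$, and write $r_i=\|x_n^i-t_iu_i\|$. By (13), $t_i\le\frac12(t_i+r_i)+\tau+r_i$. It follows that
$$t_i\le3w_i,\qquad \|x_n^i\|\le4w_i,\qquad t_{i+1}\le2\sqrt{I_{n,i}}\,w_i\quad(\text{the last for }i<K).$$
Since $b_i\le4wt_i/(L(w_i+w_{i-1}))$, we get $b_i\le12\sqrt{J_{n,i-1}}\,w/L$ whenever $I_{n,i}<1$. So Lemma 1 applies with $c_n=1152\,w(x_n)^2/L^2$.

We always have $t_{i+1}\ge q(t_i-w_i)$. While $I_{n,K}<1$, this and $t_K\le3w_K$ give
$$a_K\le3\sum_{i\le K}q^{K-i}w_i\le3\sqrt H\,w.$$
Hence $w\ge\varepsilon$ and $\|x_n-T(x_n)\|\ge w-\tau\sqrt K\ge w/2$, so $\rho(x_n)\ge\alpha w^2/8$. Either $I_{n,K}<1$ in all $N$ rounds, or Lemma 1 applies at the first round where this fails. Therefore
$$\mathcal R_N\ge c\,\frac{G^2}\alpha\min\Big\{K,\frac{\nu q^{2(K-1)}}{H^2}\Big\}.$$

Now $H\le\min\{K,1/\delta\}$ and $q^2\ge e^{-3\delta}$. If $Z=\nu\delta^3\le1$, choose $K=\lceil\nu^{1/3}\rceil$. If $Z>1$, choose $K=\lceil\log(eZ)/(6\delta)\rceil$; the second entry of the minimum is then at least $\delta^{-1}\sqrt{Z/e}$. In both cases the minimum is at least $c\Psi$. Since $\nu\le4N$, the quantities $K$, $1/\xi$ and $d=Km$ are polynomial in $N$.

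### B.2 The cases $\nu\le1$ and $\delta>1/2$

These cases use classical arguments. Take $d=1$, $L=G/(2\alpha)$ and $f_x(z)=\frac\alpha2(z-\theta)^2$. The feedback is $\alpha(x-L\zeta)$, where $\zeta$ is a random sign with mean $\theta/L$.

If $\nu\le1$, draw $\theta=\pm L/(4\sqrt N)$ uniformly, so that $|\theta|\ge R$. By Pinsker's inequality, the two laws of the observations are within total variation $1/2$. Thus $\theta x_n\le0$ with probability at least $1/4$, and in that case $\rho(x_n)\ge\alpha|\theta|R/2$. The expected regret is at least $cGD\sqrt N=c\frac{G^2}\alpha\sqrt\nu$.

If $\nu>1$ and $\delta>1/2$, then $\Psi\le2\log(e\nu)$. Draw $\theta$ from the density $R^{-1}\cos^2(\pi\theta/2R)$ on $[-R,R]$, whose Fisher information is $\pi^2/R^2$. Each observation has Fisher information at most $2/L^2$. The van Trees inequality [23] gives
$$\mathbb E(x_n-\theta)^2\ge\big(2(n-1)/L^2+\pi^2/R^2\big)^{-1}.$$
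Summing over $n$ gives expected regret at least $c\frac{G^2}\alpha\log(e\nu)$.

### B.3 The linear term

We use a hidden path, following [13, 14], and the damping idea of [8].

**The path.** Draw $u_0,\dots,u_{2N}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. The construction is made on the event that $|\langle u_i,u_j\rangle|\le0.01$ for all $i\ne j$. Let $\gamma$ interpolate linearly between the values $\gamma(i)=u_i$, and extend it as a constant on each side of $[0,2N]$.

For $x$ in the unit ball, let $s(x)$ be its distance to the curve, and write $z_j=\langle u_j,x\rangle$. Put $\vartheta=1/40$. If $x$ is at distance less than $4\vartheta$ from the segment $[u_i,u_{i+1}]$, then
$$\max\{z_i,z_{i+1}\}\ge0.39,\qquad z_j\le0.11\quad(j\ne i,i+1).\tag{14}$$
So on $\{s<4\vartheta\}$, the function
$$p(x)=\frac{\sum_jj\,(z_j-1/4)_+}{\sum_j(z_j-1/4)_+}$$
lies in $[i,i+1]$ and is locally $8$-Lipschitz.

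Let $\psi$ equal $2$ on $[0,\vartheta]$ and $-2$ on $[2\vartheta,\infty)$. Let $\chi$ equal $1$ on $[0,2\vartheta]$ and $0$ on $[3\vartheta,\infty)$. Interpolate both linearly, and define
$$W(x)=\chi(s)\,\gamma\big(p+\psi(s)\big)+(1-\chi(s))\,u_0,$$
with $W=u_0$ where $\chi=0$. This maps the unit ball into itself. Its Lipschitz constant is at most $2/\vartheta+2(8+4/\vartheta)=416$.

We claim that $\|x-W(x)\|\ge\vartheta$ whenever $z_{2N-1},z_{2N}\le1/4$. This is clear if $s\ge\vartheta$ and $W(x)$ lies on the curve. Two cases remain:

- If $s<\vartheta$, then $i+2\le2N$ by (14), and $W(x)=\gamma(p+2)$.
- If $2\vartheta<s<3\vartheta$ and $p>2$, then $i\ge2$, and $W(x)$ lies between $u_0$ and $\gamma(p-2)$.

In both cases $W(x)$ is a convex combination of vectors $u_j$ with $j\ne i,i+1$. So (14) gives $\|x-W(x)\|\ge0.38$.

**The instance.** Let $\omega=\min\{(\beta-\alpha)/417,\ G/D\}$, and set
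$$F(x)=\omega\big(x-RW(x/R)\big),\qquad f_x(z)=\tfrac\alpha2\|z-x\|^2+\langle F(x),z\rangle.$$
This problem is $(\alpha,\beta)$-regular with $\|F\|\le G$. Given $x$, the vector $W(x/R)$ determines the whole loss.

By (14), if $z_j\le1/4$ for all $j>k$, then the value of $W$ is unchanged when the path is truncated at $u_{k+2}$. Consider the run that answers round $n$ using only $u_0,\dots,u_{2n}$, with any fixed answer if these are not nearly orthogonal. In that run, $x_n$ is independent of $u_j$ for $j>2n-2$.

For $d\ge C\log 2N$, Hoeffding's inequality shows that, with probability at least $1/2$, the vectors are nearly orthogonal and $\langle u_j,x_n/R\rangle\le1/4$ for all such $n,j$. On this event the run equals the actual run, and the claim applies in every round. Comparing $x_n$ with $x_n-\min\{1/\omega,1/\alpha\}F(x_n)\in\mathcal X$ gives
$$\rho(x_n)\ge\tfrac12\min\{\omega,\omega^2/\alpha\}\,\vartheta^2R^2\ge c\min\{(\beta-\alpha)^2D^2/\beta,\ GD\}.\qquad∎$$

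## Appendix C: The Reduction and the Upper Bound in Theorem 2

### C.1 Proof of Theorem 3

For $z\in\mathcal X$, regularity and the definition of a $v_n$-equilibrium give
$$l_n(y_n)-l_n(z)\le\langle v_n,y_n-z\rangle+\beta\Delta_n\|y_n-z\|-\tfrac\alpha2\|y_n-z\|^2.$$
The last two terms together are at most the minimum appearing in $A_N$. If $a_n$ is the $n$th summand of $A_N$, we obtain
$$l_n(x_n)-l_n(z)\le a_n+\langle v_n,x_n-z\rangle.$$
Taking $z=x_n$ shows that $a_n\ge0$. Now take $z$ to minimize $l_n$, so that $\|x_n-z\|^2\le2\rho(x_n)/\alpha$. Summing and applying Cauchy–Schwarz,
$$\mathrm{Regret}^d_N\le A_N+\Big(\frac2\alpha\sum_n\|v_n\|_*^2\Big)^{1/2}\sqrt{\mathrm{Regret}^d_N}.$$
This implies the first claim. Inequality (2) follows from $l_n(x_n)-l_n(y_n)\le\langle F(x_n),x_n-y_n\rangle-\frac\alpha2\Delta_n^2$. ∎

### C.2 Proof of Proposition 1

The assumption $G\ge\alpha D/2$ gives $\alpha\le\lambda_1\le2G/D$. Hence $n_0=\sup\{n:\lambda_n\ge\mu\}$ lies in $[1,\infty]$.

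**The comparator.** Put $y_0=0$. Let $y_n$ solve the variational inequality on $\mathcal X$ for the map $y\mapsto F(y)+(y-\theta_ny_{n-1})/\eta_n$. A solution exists because the map is continuous and $\mathcal X$ is compact and convex. Then $y_n$ is a deterministic $v_n$-equilibrium, where $v_n=(\theta_ny_{n-1}-y_n)/\eta_n$.

Let $p_n=(y_n-y_{n-1})/\eta_n$ and $b_n=(1-\theta_n)/\eta_n$. Thus $b_n=\lambda_n$ for $n\le n_0$, and $b_n=0$ afterwards. From $v_n=-p_n-b_ny_{n-1}$ we get, for $n\ge2$,
$$v_n-v_{n-1}=-p_n+\theta_{n-1}p_{n-1}+(b_{n-1}-b_n)y_{n-1}.$$
The two variational inequalities and (1) give $\langle v_n-v_{n-1},p_n\rangle\ge\mu\eta_n\|p_n\|^2$. Therefore
$$(1+\mu\eta_n)\|p_n\|\le\theta_{n-1}\|p_{n-1}\|+(b_{n-1}-b_n)D.\tag{15}$$

We show by induction that $\|p_n\|\le2\lambda_nD$ for $n\le M=\min\{N,n_0\}$. The case $n=1$ is immediate. Since $\lambda_{n-1}\le(1+\frac1{3n})\lambda_n$, the right side of (15) is at most $2\lambda_nD(1-\frac1{2n})$. The hypothesis on $\beta$ gives $1+\mu\eta_n\ge1-\frac1{3(n+1)}$, which completes the step.

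For $n>n_0$, we have $v_n=-p_n$ and $1+\mu\eta_n=\frac{n+2}{n+1}$. Consequently
$$\|v_n\|\le3\lambda_nD\quad(n\le M),\qquad \|v_n\|\le3\lambda_{n_0}D\,\frac{n_0+2}{n+2}\quad(n>n_0).\tag{16}$$
In particular, $\|p_n\|,\|v_n\|\le6G$ for all $n\le N$.

**Tracking.** Let $e_n=x_n-y_{n-1}$, so $e_1=0$. Since $y_n\in\mathcal X$, we have $\|e_{n+1}\|\le\|\theta_ne_n-\eta_n(g_n-v_n)\|$. Thus
$$\mathbb E\langle F(x_n)-v_n,e_n\rangle\le\frac{\theta_n}{2\eta_n}\mathbb E\|e_n\|^2-\frac1{2\theta_n\eta_n}\mathbb E\|e_{n+1}\|^2+C\eta_nG^2.$$
After summation, the coefficient of $\mathbb E\|e_n\|^2$ is $\frac{\theta_n}{2\eta_n}-\frac1{2\theta_{n-1}\eta_{n-1}}$. It is at most $-\lambda_n/2$ for $2\le n\le M$, and at most $\mu/2$ for $n>n_0$. Under our hypotheses, both bounds are at most $\kappa=\mu(\alpha+\beta)/(2\alpha)$. Hence
$$\sum_n\mathbb E\big[\langle F(x_n)-v_n,e_n\rangle-\kappa\|e_n\|^2\big]\le CG^2\sum_n\eta_n.$$
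Replacing $e_n$ by $x_n-y_n$ changes a summand by at most $(7G+2|\kappa|D)\eta_n\|p_n\|\le C\eta_nG^2$. Theorem 3 and (16) now give
$$\mathbb E\,\mathrm{Regret}^d_N\le CG^2\sum_n\eta_n+\frac4\alpha\sum_n\|v_n\|^2\le C\frac{G^2}\alpha\Big(\frac{\nu M}N\Big)^{1/3}+C\frac{G^2}\mu\log\frac{N+1}{M+1},$$
where the last term is absent if $M=N$.

For $\mu>0$, we have $n_0+1=\lfloor8N/(\nu\delta^3)\rfloor$, and for $\mu\le0$ we have $n_0=\infty$. So $M=N$ if $\nu\delta^3\le1$. Otherwise $\nu M/N\le8/\delta^3$, and the logarithm is at most $\log(\nu\delta^3)$. ∎

### C.3 Completing Theorem 2

For $\nu>1$ and $\beta\le\alpha$, apply Proposition 1.

For $\nu>1$ and $\alpha<\beta\le5\alpha/4$, restart (3) every $B=\lfloor G^2/(8\alpha^2D^2|\delta|^3)\rfloor\ge2$ rounds. Since $\lambda_B\ge3(\beta-\alpha)$, Proposition 1 applies to each block. The complete blocks cost at most $CN\alpha D^2\delta^2$ in total. A final incomplete block costs at most $C\frac{G^2}\alpha\nu^{1/3}$.

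In the remaining cases, use projected gradient descent with step size $D/(G\sqrt N)$. Its expected static regret against an equilibrium is at most $GD\sqrt N$. Theorem 3 with $v_n=0$ then bounds its expected dynamic regret by $GD\sqrt N+N\beta D^2$.

- If $\nu\le1$ and $\beta\le5\alpha/4$, this is at most $C\frac{G^2}\alpha\sqrt\nu$.
- If $\beta>5\alpha/4$, then $\beta\le25(\beta-\alpha)^2/\beta$. The term $GD\sqrt N$ equals $\frac{G^2}\alpha\Psi$ when $\nu\le1$, and is at most $N\beta D^2$ otherwise.

Finally, $\rho\le GD$ everywhere, which supplies the other entry of the minimum. ∎

## References

[1] J. Lee, C.-A. Cheng, K. Goldberg, B. Boots. Continuous online learning and new insights to online imitation learning. arXiv, December 2019.

[2] C.-A. Cheng, J. Lee, K. Goldberg, B. Boots. Online learning with continuous variations: Dynamic regret and reductions. AISTATS, 2020.

[3] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

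[4] C. Mendler-Dünner, J. Perdomo, T. Zrnic, M. Hardt. Stochastic optimization for performative prediction. NeurIPS, 2020.

[5] D. Drusvyatskiy, L. Xiao. Stochastic optimization with decision-dependent distributions. Math. Oper. Res., 2023.

[6] G. Farina, J. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

[7] J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. Preprint, 2025.

[8] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180.

[9] L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.

[10] T. Yoon, N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.

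[11] S. Ross, G. Gordon, D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[12] D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv, 2018.

[13] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.

[14] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[16] J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

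[19] B. Halpern. Fixed points of nonexpanding maps. Bull. Amer. Math. Soc., 1967.

[20] V. Colao, K. R. Foglia. On the convergence of HalpernSGD. arXiv:2601.18906.

[21] O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.

[22] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[23] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.
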